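# Zero-Radius Circular Units for Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*— Circular backpropagation networks are multilayer perceptrons whose hidden units also receive the squared norm of the input. Their main representation result, due to Ridella, Rovetta, and Zunino, states that $\lfloor n/2\rfloor$ hidden threshold units suffice for any dichotomy of any $n$ patterns. The existing argument first shows that each pattern can be isolated by a sufficiently small sphere. This paper shows that the isolation step can be dropped. A unit of radius zero is an equality test, and the theorem then follows from a single identity that displays the weights of the network. No lemma is needed and no parameter has to be chosen small. The same identity covers vector-valued targets and infinite pattern sets with one finite class.**

***Index Terms*—Feedforward neural networks, circular units, pattern classification, number of hidden units**

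## I. Introduction

FEEDFORWARD classifiers are often compared by the number of hidden units they need to reproduce an arbitrary labeling of $n$ patterns. For one hidden layer of linear threshold units, $n-1$ units suffice [1]. Sontag [2] showed that the recognition power is doubled by direct input-output connections, and at least doubled by sigmoidal activations.

Another option is to change the shape of the decision surfaces. Spherical surfaces were analyzed by Cover [3]. Ridella, Rovetta, and Zunino [4] used them in the hidden layer of the *circular backpropagation* (CBP) network, and proved that $\lfloor n/2\rfloor$ units suffice [4, Theorem 3]. That theorem is the subject of the present paper.

The proof in [4] surrounds each pattern of the smaller class with a sphere that excludes the other class. Coverings of this kind also underlie the network of Reilly, Cooper, and Elbaum [5], the set covering machine [6], and class covers [7]; related methods are reviewed in [8]. As far as we know, covering is the simplest published route to the bound. It requires a radius, which must be obtained from the mutual distances of the patterns and then shown to separate.

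The present proof replaces the covering with the expansion of a function in Kronecker deltas. Each delta is computed by one circular unit, whose weights depend on a single pattern. The relative position of the patterns never enters the argument.

The ingredients are not new. Spending one unit on each pattern of the smaller class is the idea of [4]. Expansion in point indicators is the familiar minterm construction, and equality tests by threshold units are standard on the Boolean cube (see, e.g., [9, Sec. 4]). The view of a point as a sphere of radius zero is classical, and is part of the conformal model behind the hypersphere neuron [10], [11]. The contribution is the observation that these ideas make the only lemma of the covering proof unnecessary. We have not seen this in print, although so elementary a remark may be folklore.

## II. The Circular Network Model

### A. The Circular Unit

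The terminology is that of [4]. A *circular unit* with input $\boldsymbol{x}\in\mathbb{R}^d$ forms the *stimulus*

$$r(\boldsymbol{x})=w_0+\sum_{i=1}^d w_ix_i+w_q\|\boldsymbol{x}\|^2 \tag{1}$$

where the weights are arbitrary real numbers. Its *activation* is $\mathcal{H}(r(\boldsymbol{x}))$, where $\mathcal{H}(t)=1$ for $t\ge 0$ and $\mathcal{H}(t)=0$ for $t<0$. The value $\mathcal{H}(0)$ is left unspecified in [4]; Section III-B shows that the proof works for any choice.

For $\boldsymbol{c}\in\mathbb{R}^d$, the weights $w_0=-\|\boldsymbol{c}\|^2$, $w_i=2c_i$, $w_q=-1$ give the stimulus $-\|\boldsymbol{x}-\boldsymbol{c}\|^2$. We call this the *zero-radius unit* at $\boldsymbol{c}$.

### B. The CBP Network

*Definition 1:* An *$\mathcal{H}$-CBP network* with $h$ hidden units consists of circular units with stimuli $r_1,\dots,r_h$, followed by an output unit with stimulus

$$r_{\rm out}(\boldsymbol{x})=v_0+\sum_{j=1}^h v_j\,\mathcal{H}(r_j(\boldsymbol{x})),\qquad v_0,\dots,v_h\in\mathbb{R}. \tag{2}$$

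It *realizes* $\psi:S\to\{0,1\}$ if $\mathcal{H}(r_{\rm out}(\boldsymbol{x}))=\psi(\boldsymbol{x})$ for all $\boldsymbol{x}\in S$.

Since output weights may vanish, "$h$ units" and "at most $h$ units" are interchangeable.

## III. Properties of the Model

This section proves the theorem and compares the proof with the covering argument. It then treats other activations, other targets, and the optimality of the bound. The proof in Section III-A uses none of the later material.

### A. Representation of Dichotomies

*Theorem 1 (Ridella, Rovetta, and Zunino):* For every set $S$ of $n$ points in $\mathbb{R}^d$, every map $\psi:S\to\{0,1\}$ is realized by an $\mathcal{H}$-CBP network with $\lfloor n/2\rfloor$ hidden units.

*Proof:* Let $v$ be a most frequent value of $\psi$. Since $\mathcal{H}(-\|\boldsymbol{x}-\boldsymbol{c}\|^2)$ is $1$ if $\boldsymbol{x}=\boldsymbol{c}$ and $0$ otherwise, for all $\boldsymbol{x}\in S$

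$$\psi(\boldsymbol{x})=v+\sum_{\boldsymbol{c}\in S}\bigl(\psi(\boldsymbol{c})-v\bigr)\,\mathcal{H}\bigl(-\|\boldsymbol{x}-\boldsymbol{c}\|^2\bigr). \tag{3}$$

At most $\lfloor n/2\rfloor$ coefficients $\psi(\boldsymbol{c})-v$ are nonzero, so the right-hand side minus $1/2$ is the required $r_{\rm out}$. ■

The proof in [4] identifies a worst case and treats even and odd $n$ separately. That discussion is easily shortened, so the fair comparison is with the covering argument reduced to its essential steps.

1. Select the smaller class.
2. Use the finiteness of $S$ to bound away from zero the distances from a selected pattern to the others.
3. Choose a radius below that bound, and verify that the sphere separates the pattern from the other class.
4. Combine the spheres by a disjunction, negated if the selected class has label $0$.

Steps 2 and 3 make up the isolation lemma [4, Proposition 2]. They are absent from the proof above, which needs only the fact that $\|\boldsymbol{z}\|^2\le 0$ if and only if $\boldsymbol{z}=\boldsymbol{0}$. The two cases of Step 4 are absorbed in the coefficients of (3). Step 1 is retained.

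### B. Extension to Other Activation Functions

Let $\mathcal{H}_\eta$ be the Heaviside function with value $\eta$ at the origin. Then

$$\mathcal{H}\bigl(-\|\boldsymbol{x}-\boldsymbol{c}\|^2\bigr)=\begin{cases}\eta^{-1}\,\mathcal{H}_\eta\bigl(-\|\boldsymbol{x}-\boldsymbol{c}\|^2\bigr), & \eta\ne0\\[2pt] 1-\mathcal{H}_0\bigl(\|\boldsymbol{x}-\boldsymbol{c}\|^2\bigr), & \eta=0.\end{cases} \tag{4}$$

Each term of (3) therefore still costs one hidden unit, the constants being absorbed in the output weights. The output stimulus is $\pm1/2$, so it never meets the threshold. Hence Theorem 1 holds under every convention.

In an implementation one may prefer hidden stimuli that stay away from the threshold. The theorem does not ask for this, but it can be arranged afterwards. For $n\ge2$, let $2\theta$ be the least squared distance between distinct points of $S$, and add $\theta$ to each hidden bias. No activation changes on $S$, and every hidden stimulus now has absolute value at least $\theta$ there. This recovers the small spheres of [4], and shows that their radius serves only to provide a margin.

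With this margin, the logistic function $\sigma(t)=1/(1+e^{-t})$ may replace $\mathcal{H}$ in the hidden layer. Multiply the hidden stimuli by $(\ln n)/\theta$. On $S$, each logistic activation then differs from its threshold counterpart by at most $1/(n+1)$. The nonzero output weights are $\pm1$, so $r_{\rm out}$ changes by at most $\lfloor n/2\rfloor/(n+1)<1/2$ and keeps its sign.

### C. Extension to General Targets and Pattern Sets

Identity (3) requires neither binary labels nor a finite set $S$.

*Corollary 1:* Let $S\subseteq\mathbb{R}^d$ be arbitrary, and let $\psi:S\to\mathbb{R}^b$ equal a constant $v$ except at $m<\infty$ points. Then $m$ circular threshold units and $b$ affine output units compute $\psi$ exactly on $S$. In particular, $n-\lceil n/k\rceil$ hidden units suffice for $n$ patterns in $k$ classes, for any coding of the classes by vectors.

*Proof:* Identity (3) holds componentwise and has $m$ nonzero coefficients. For the last claim, let $v$ be the code of a largest class, which contains at least $\lceil n/k\rceil$ patterns. ■

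The corollary confirms that the isolation lemma is not used implicitly. For $S=\mathbb{R}^d$, no ball of positive radius isolates any point of $S$, yet the argument is unchanged.

### D. Optimality of the Bound

Zero-radius units lose nothing in the worst case. This follows from the standard count of label changes along a line, applied to the "alternate labels" problem, which [4] takes from Sontag's work. The convention is that of Section II.

*Proposition 1:* For all $n,d\ge1$, some dichotomy of $n$ points in $\mathbb{R}^d$ cannot be realized by an $\mathcal{H}$-CBP network with fewer than $\lfloor n/2\rfloor$ hidden units.

*Proof:* Place the points on a line and label them alternately. On this line, a stimulus (1) is concave or convex, so one of the sets $\{r\ge0\}$ and $\{r<0\}$ is an interval, possibly empty or unbounded. Each hidden activation thus changes across at most two of the $n-1$ pairs of consecutive points. The output changes across every such pair, and it can do so only if some hidden activation does. Hence $2h\ge n-1$, that is, $h\ge\lfloor n/2\rfloor$. ■

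## IV. Concluding Remarks

The $\lfloor n/2\rfloor$ bound for circular networks has been derived from one identity, in every dimension and with no assumption on the position of the patterns. The earlier proof was already short, so the saving is small in absolute terms. It consists in removing that proof's only lemma, together with the choice of radius and the case distinctions. Like the original theorem, the result concerns the representation of a given labeling and makes no claim about generalization to new patterns.
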